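# On the rule complexity of hierarchical belief rule based systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical belief rule based (BRB) systems are used to contain the growth of rule bases. This paper determines when they succeed. We consider trees of complete rule bases, single-antecedent rule bases included, which read each attribute once and pass complete belief distributions upwards by evidential reasoning (ER). Utilities lie in $[0,1]$, parameters have unlimited precision, and size counts rules and top-level consequents. We first prove that the size needed to approximate a continuous function is polynomially equivalent to the size of a Boolean circuit evaluating it, up to the number of input digits and a factor three in the error. We then determine the worst-case size for $s$-Hölder functions of a fixed number $M$ of attributes. With error $\varepsilon$ and at most $L$ layers, it is $\max\{(\varepsilon^{-M/s}/L)^{1/2},\varepsilon^{-M/(3s)}\}$ up to logarithmic factors, once $L$ exceeds a power of $\log(1/\varepsilon)$. Finally, we give an explicit function which needs polynomially many rules under ER, but exponentially many under weighted averaging with equal attribute weights.

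**Keywords:** Belief rule base; Evidential reasoning; Hierarchical system; Curse of dimensionality; Approximation rate

## 1. Introduction

A belief rule based (BRB) system attaches a belief distribution to each IF–THEN rule and combines the activated rules by the evidential reasoning (ER) algorithm [17,19]. Chen, Yang, Xu and Yang [3] analysed single-layer systems as universal approximators. A complete single-layer rule base on $M$ attributes has at least $2^M$ rules. The usual remedy is a hierarchy, in which the conclusion of one rule base is an antecedent of the next [19]. Chen et al. left the inference mechanisms and approximation capability of such hierarchies as an open problem. Multilayer and tree-structured designs have since been developed [2,20], but to our knowledge the following questions have not been answered.

(1) For which functions does a hierarchy remove the curse of dimensionality?

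(2) How many rules and layers are needed when only the smoothness of the function is known?

(3) Does ER contribute anything that a weighted average of the rules would not?

We answer them for trees of complete rule bases which read each attribute once, pass complete belief distributions, and have utilities in $[0,1]$. Rule bases with a single antecedent are allowed. Theorem 1 shows that a function has a small hierarchy exactly when it has a small Boolean circuit, up to polynomial changes in size and input precision. Theorem 2 gives the trade-off between rules and layers on Hölder classes, up to logarithmic factors and above polylogarithmic depth. Theorem 3 separates ER exponentially from weighted averaging with equal attribute weights, although in a single layer averaging retains universal approximation [6].

Related questions have been studied for other models. Hierarchical fuzzy systems [16] and Kolmogorov–Arnold classifier systems [13] are universal approximators with few rules at a given resolution per variable. Those counts do not bound the resolution or the complexity of the consequents that a given accuracy requires. For neural networks there are comparisons with circuits [7,10,14], nearly optimal rates [9,21] and results on compositional functions [12]. These do not carry over directly. A BRB hierarchy has no negative weights, no separate activation function and no second access to an attribute, and its attribute weights act as real exponents. We borrow several techniques from this literature and credit them where they are used.

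Section 2 defines the systems. Section 3 identifies the computations that ER performs in a hierarchy. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 discusses the results and their limits.

## 2. Description of hierarchical belief rule based systems

Throughout, $U=[0,1]^M$, the target $g:U\to[0,1]$ is continuous, $\|\cdot\|$ is the supremum norm, and $0<\varepsilon<1/2$.

### 2.1. Hierarchical belief rule base

A *hierarchy* is a finite rooted tree with one leaf for each attribute. Every node emits a probability vector of length at least two. The leaf of $x_i$ has referential values $0=A_{i,1}<\dots<A_{i,J_i}=1$. If $A_{i,j}\le x_i\le A_{i,j+1}$, it emits the matching degrees

$$\alpha_j=\frac{A_{i,j+1}-x_i}{A_{i,j+1}-A_{i,j}},\qquad \alpha_{j+1}=1-\alpha_j, \tag{1}$$

and zeros elsewhere.

Every other node is a complete rule base whose antecedents are its $d\ge1$ children. If they emit $p^1,\dots,p^d$, there is one rule for each combination $k=(k_1,\dots,k_d)$ of their coordinates. Rule $k$ has a weight $\theta_k>0$ and belief degrees $\beta_{n,k}\ge0$ with $\sum_n\beta_{n,k}=1$. The children have attribute weights $\delta_1,\dots,\delta_d\in(0,1]$, the largest being 1.

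### 2.2. Inference using the ER approach

The activation weights are

$$w_k=\frac{\hat w_k}{\sum_l\hat w_l},\qquad \hat w_k=\theta_k\prod_{j=1}^d\big(p^j_{k_j}\big)^{\delta_j}. \tag{2}$$

The node emits the probability vector given by the analytical ER formula [3,17],

$$\beta_n\ \propto\ \prod_k(1-w_k+w_k\beta_{n,k})-\prod_k(1-w_k). \tag{3}$$

The right-hand sides sum to at least $\sum_kw_k\prod_{l\ne k}(1-w_l)>0$, so this vector depends continuously on the data. The consequents of the root have utilities $u_n\in[0,1]$, and the system's output is $f(x)=\sum_nu_n\beta_n(x)$.

When all $\hat w_k$ are positive, Eq. (3) becomes

$$\beta_n\ \propto\ \chi_n=\prod_k(1+r_k\beta_{n,k})-1,\qquad r_k=\frac{\hat w_k}{\sum_{l\ne k}\hat w_l}. \tag{4}$$

Multiplying a child's vector by a positive number changes neither $w_k$ nor $r_k$.

### 2.3. Measures of complexity

The *size* $K$ of a system is its total number of rules plus the number of consequents of its root. Its number of *layers* is the largest number of rule bases on a path from a leaf to the root. A sum of integers that are at least two does not exceed their product. Hence there are at most $K$ referential values and consequents in all, and $O(K^2)$ parameters.

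Let $R(g,\varepsilon)$ be the least size of a system with $\|f-g\|\le\varepsilon$. Let $R_L(g,\varepsilon)$ be the least size with at most $L$ layers.

Call an integer $b\ge2$ *admissible* for $(g,\varepsilon)$ if $2^{-b}\le\varepsilon$ and $|g(x)-g(x')|\le\varepsilon$ whenever $\|x-x'\|\le2^{-b}$. Put $U_b=U\cap(2^{-b}\mathbb Z)^M$. To *evaluate $g$ within $\varepsilon$ on $U_b$* means to map the binary digits of each $q\in U_b$ to those of a number in $[0,1]\cap2^{-b}\mathbb Z$ within $\varepsilon$ of $g(q)$. Let $S_b(g,\varepsilon)$ be the least number of gates, inputs included, of a fan-in-two Boolean circuit that does so.

## 3. Inference mechanisms of hierarchical BRB systems

All attribute weights in this section equal 1.

### 3.1. ER as a set of instructions

Let $z_0=1,z_1,\dots,z_W$ be positive continuous functions on $U$, called *registers*. Fix a tree and the lengths of its vectors. The list is *attainable* on this tree if, for every $\eta>0$, there are parameters and constants $c_j>0$, with $c_0=1$, such that the top node emits a strictly positive vector $(p_*,p_0,\dots,p_W)$ and

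$$\|c_jp_j/p_0-z_j\|\le\eta\qquad(1\le j\le W).$$

The consequent $*$ is a spare one. A positive uniform limit of attainable lists is attainable on the same tree.

**Lemma 1 (Instructions).** *Each of the following instructions preserves attainability, at the cost of at most three further rule bases with at most $W+4$ rules each.*

(a) *Replace $z_1,\dots,z_W$ by any list of nonzero linear combinations of $z_0,\dots,z_W$ with nonnegative coefficients.*

(b) *Choose $G\subseteq\{1,\dots,W\}$ with $|G|\ge2$, partition it into groups $G_n$, and put $V=\sum_{k\in G}z_k$. Keep the registers outside $G$, and replace those in $G$ by*

$$V\Big(\prod_{k\in G_n}\frac{V}{V-z_k}-1\Big),\quad\text{one for each group.} \tag{5}$$

(c) *Append $y^2/z$, where $y$ and $z$ are any registers.*

**Proof.** For (a) and (b) we add a rule base whose only child is the present top node. Write $\tilde z_k=c_kp_k/p_0$. We let a parameter $t$ tend to zero and then let $\tilde z$ tend to $z$. All limits are uniform because $U$ is compact.

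(a) Let the new registers be $z'_n=\sum_kA_{nk}z_k$, including $z_0'=z_0$. Choose $\kappa>0$ with $\kappa\sum_nA_{nk}\le1$ for all $k$. Rule $*$ has weight 1 and full belief in $*$. Rule $k$ has weight $tc_k$, belief $\kappa A_{nk}$ in $n$, and its remaining belief in $*$. Then $r_k=(1+o(1))tc_kp_k/p_*$ for $k\ne*$, and Eq. (4) gives $\chi_n/\chi_0\to\sum_kA_{nk}\tilde z_k$.

(b) A rule $k\in G_n$ has weight $c_k$ and full belief in the consequent assigned to $G_n$. Every other rule has full belief in a consequent of its own. Its weight is $tc_k$, or $t$ for rule $*$. With $\tilde V=\sum_{k\in G}\tilde z_k$, we have

$$r_k\to\frac{\tilde z_k}{\tilde V-\tilde z_k}\quad(k\in G),\qquad \frac{r_k}{t}\to\frac{\tilde z_k}{\tilde V}\quad(k\notin G,\ k\ne*).$$

Thus $t\chi_n/\chi_0$ tends to expression (5) in $\tilde z$ for each group, and $\chi_k/\chi_0\to\tilde z_k$ for the retained registers.

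(c) Append copies of $y$ and $tz$ by (a). Apply (b) to these copies, as two singleton groups. The first result is $(y+tz)y/(tz)$. Use (a) to multiply it by $t$ and discard the second. Now let $t\to0$. ∎

In particular $y^2$, $1/z$ and $y^2z=y^2/(1/z)$ are available. The two ends of a hierarchy involve the function

$$\psi(x)=\frac{x^2}{x^2+(1-x)^2}.$$

It is an increasing bijection of $[0,1]$ with $2x(1-x)\le\psi'(x)\le2$. Therefore

$$|x-x'|^2/3\le|\psi(x)-\psi(x')|\le2|x-x'|. \tag{6}$$

**Lemma 2 (Input and output).** *The list $1,1+\psi(x_1),\dots,1+\psi(x_M)$ is attainable with $2M-1$ rule bases of $O(M)$ rules each. If $1,y,1-y$ is attainable, then after adding one rule base with four rules and two consequents, $\psi(y)$ is a uniform limit of system outputs.*

**Proof.** Give an attribute $x$ the referential values 0 and 1, and place above it a rule base with two equally weighted rules. For a consequent with belief degrees $\beta,\beta'$, the right-hand side of Eq. (3) is

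$$\beta(1-x)^2+\beta'x^2+\beta\beta'x(1-x). \tag{7}$$

Use $(t,t)$ for consequent 0, $(t,2t)$ for consequent 1, and the remainder for $*$. Then $p_1/p_0\to1+\psi(x)$ as $t\to0$.

Join these subtrees to the list one at a time, each by a rule base with two children and $3(W+2)$ rules. The rules $(k,0)$, $0\le k\le W$, receive weights $tc_k$, and the rule $(0,1)$ receives weight $t$. Each has full belief in a consequent of its own. All other rules have weight 1 and full belief in $*$. As $t\to0$, the ratios to the consequent of rule $(0,0)$ give the old registers and the new one.

For the output, give the rules of $y$ and $1-y$ the weights $c_1,c_2$ and full belief in consequents of utility 1 and 0 respectively. Let the other two weights tend to zero and apply Eq. (7). ∎

From now on we calculate with exact registers. Any finite sequence of instructions produces positive continuous functions on all of $U$, including at inputs where we make no claim about their values.

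### 3.2. Discrete computation in narrow rule bases

For $m\ge1$, the *comparison*

$$[y>z]_m=\frac1{1+(z/y)^{2^m}}$$

takes $O(m)$ instructions and $O(1)$ extra registers. It lies in $(0,1)$, and $[y>z]_m+[z>y]_m=1$. If $|\log(y/z)|\ge\gamma$, it is within $\exp(-2^m\gamma)$ of the truth value of $y>z$.

A *stack machine* has a finite control and finitely many binary stacks. In one step it inspects the top of each stack, changes state, and pushes, pops or leaves each stack. Such a machine simulates a multitape Turing machine with constant slowdown. Following Siegelmann and Sontag [15], encode a word, top symbol first, by

$$\langle\sigma_1\cdots\sigma_l\rangle=\sum_{j=1}^l(2\sigma_j+1)4^{-j}\in[0,1).$$

Put $\eta=\exp(-2^m/16)$. At a given input, a register *holds a bit* if it is within $\eta$ of that bit. A register $z$ *holds a word $\sigma$ with error $\kappa$* if $|\log z-\langle\sigma\rangle|\le\kappa$.

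**Lemma 3 (Simulation of a step).** *For each stack machine there is a constant $c$ such that, for $m\ge c$, a fixed sequence of at most $cm$ instructions with at most $c$ extra registers has the following property. If registers hold the bits of the state, and the stacks with error $\kappa\le1/16$, then afterwards they hold the next state, and the next stacks with error $4\kappa+c\eta$.*

**Proof.** The code of a stack is 0, or lies in $[1/4,1/2]$, or lies in $[3/4,1]$, according as the stack is empty or begins with 0 or with 1. So $[z>e^{1/8}]_m$ and $[z>e^{5/8}]_m$ hold bits that distinguish these cases. If $y,y'$ hold bits and $\eta\le1/8$, then $[3/2>y+y']_m$ holds their NAND. A constant number of comparisons therefore gives the next state and the action on each stack.

For a push we need square roots. Suppose $|\log z|\le3/2$, and iterate

$$y_0=1,\qquad y_{j+1}=y_j\Big(\frac4{3+y_j^2/z}\Big)^2 .$$

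Each iteration takes $O(1)$ instructions. The numbers $a_j=\log(y_j^2/z)$ satisfy $a_{j+1}=a_j-\phi(a_j)$, where $\phi(a)=4\log((3+e^a)/4)$. Since $\phi(0)=0$, $\phi'(0)=1$ and $0\le\phi''\le1$, we have $|a_{j+1}|\le a_j^2/2$. Hence

$$|\log y_m-\tfrac12\log z|\le(3/4)^{2^m}\le\eta.$$

Leaving a stack, popping 0 or 1, and pushing 0 or 1 correspond to the five candidates

$$z,\quad e^{-1}z^4,\quad e^{-3}z^4,\quad e^{1/4}z^{1/4},\quad e^{3/4}z^{1/4}.$$

Compute them as $z^{(1)},\dots,z^{(5)}$, using the iteration twice for the fourth root. All lie in $[e^{-5},e^5]$, and the correct one holds the new word with error $4\kappa+2\eta$. Let $\sigma_j$ hold the bit saying that action $j$ is taken. Then $\sum_j\sigma_j^2z^{(j)}$ equals the correct candidate times $1+O(\eta)$. ∎

The same construction pushes a bit held in a register, or pops a top symbol into a register.

### 3.3. Distributed storage in wide rule bases

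The next lemma retrieves any of $Q^2$ stored numbers using lists of only $O(Q)$ registers.

**Lemma 4 (Table look-up).** *Let $n\ge1$, $Q=2^n$, and $\zeta:\{\pm1\}^n\times\{\pm1\}^n\to[0,1]$. There is a sequence of $O(n^2)$ instructions which produces $\exp\zeta(\xi,\xi')$ whenever it starts from the values $1\pm\xi_j/2$ and $1\pm\xi'_j/2$, $1\le j\le n$. Only $O(n)$ of the instructions use more than $O(1)$ extra registers, and these use $O(Q)$. An error $\kappa$ in the logarithms of the starting values causes an error of at most $2^{O(n^2)}\kappa$ in the logarithm of the result.*

**Proof.** Suppose we have $q$ quadruples of registers $1\pm a_j$, $1\pm a'_j$. Apply instruction (b) to copies of all of them, with groups $\{1+a_j,1+a_j'\}$ and $\{1-a_j,1-a_j'\}$. Here $V=4q$ is constant. Add the two results belonging to $j$, add $2V$, and divide by $2V^3$. With $B=V-1$, three instructions give, for all $j$ at once,

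$$\frac12\Big[\frac1{(B-a_j)(B-a_j')}+\frac1{(B+a_j)(B+a_j')}\Big]=\frac{B^2+a_ja_j'}{(B^2-a_j^2)(B^2-a_j'^2)}. \tag{8}$$

For $I\subseteq\{1,\dots,n\}$ write $\xi_I=\prod_{i\in I}\xi_i$. Start with $\mu=1/2$ and the constants $1\pm\mu\xi_\emptyset$. Given $1\pm\mu\xi_I$ for all $I\subseteq\{1,\dots,j-1\}$, use Eq. (8) with $a=\pm\mu\xi_I$ and $a'=\xi_j/2$. The denominators are constants, so we obtain $1\pm\mu\xi_I\xi_j/(2B^2)$, where $B\le4Q$. Mixing the old registers with 1 reduces their amplitude to the same value. After $n$ rounds we have all $1\pm\mu\xi_I$, with $\mu\ge\frac12(32Q^2)^{-n}$. Do the same for $\xi'$.

Any function $a(\xi)$ with $|a|\le\mu/Q$ has Walsh coefficients $|\hat a_I|\le\mu/Q$. Thus

$$1+a=Q^{-1}\sum_I(1+Q\hat a_I\xi_I)$$

is a convex combination of the registers $1\pm\mu\xi_I$. One instruction (a) supplies any number of such functions.

For an integer $l\ge1$, expand

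$$E=\exp(2^{-l}\zeta)-1=\sum_IE_I(\xi)\,\xi'_I,\qquad |E_I|\le2^{1-l}.$$

Put $B=4Q-1$, and define $a_I(\xi)\in(-B,B)$ by

$$\frac{\mu a_I}{B^2-a_I^2}=(Q+1)E_I.$$

Then $|a_I|\le B^2(Q+1)2^{1-l}/\mu$, which is at most $\mu/Q$ for some $l=O(n^2)$. The function $a^\circ=\sum_Ia_I^2/(B^2-a_I^2)$ is then also at most $\mu/Q$.

Apply Eq. (8) to the $Q$ pairs $(a_I,\mu\xi_I')$. Multiplying by $B^2-\mu^2$ and summing gives

$$\sum_I\frac{B^2+\mu a_I\xi_I'}{B^2-a_I^2}=Q+a^\circ+(Q+1)E.$$

Add the register $1-a^\circ$ and divide by $Q+1$ to get $1+E$. Discard the other extra registers and square $l$ times. The result is $\exp\zeta$.

Finally, measure errors by the largest change in the logarithm of a register. Instruction (a) does not increase this error, and (c) at most triples it. For a group of two, expression (5) is $V(r+r'+rr')$, where $r,r'$ are ratios of sums of registers. So (b) multiplies the error by at most five. ∎

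## 4. Approximation properties of hierarchical BRB systems

### 4.1. Equivalence with Boolean circuits

**Theorem 1 (Circuit equivalence).** *There is an absolute constant $C$ such that the following holds for the systems of Section 2. Let $b$ be admissible for $(g,\varepsilon)$, and put $S=S_b(g,\varepsilon)$. Then*

$$\text{(i)}\quad R(g,3\varepsilon)\le M^2S\,(b+\log S)^C,\qquad\qquad\text{(ii)}\quad S_b(g,3\varepsilon)\le\big(b\,R(g,\varepsilon)\big)^C.$$

*In (i), each rule base can be taken to have $O(M)$ rules, with equal attribute weights, two referential values per attribute, and two consequents at the root.*

Each direction has one main obstacle. In (i), a continuous system cannot read binary digits correctly at every input. We use several shifted grids and take a majority, in the spirit of the median construction of [9]. In (ii), the parameters may have arbitrarily different magnitudes and cannot simply be rounded. We show that they matter only through linear inequalities.

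We allow a machine to make *look-ups* at times that do not depend on its input. A look-up pops a $2n$-bit address from one stack and overwrites another stack with the word stored at that address in a fixed table.

**Lemma 5 (From algorithms to rules).** *Fix a stack machine, and let $b$ be admissible for $(g,\varepsilon)$. Suppose that the machine, with a fixed advice word of length at most $T$, evaluates $g$ within $\varepsilon$ on $U_b$ in $T\ge Mb$ steps, of which $\nu$ are look-ups with $2n$-bit addresses. Put $\ell=b+n+\log T$, with $n=0$ if $\nu=0$. Then some system with $\|f-g\|\le3\varepsilon$ has at most $MT\ell^{O(1)}$ rule bases and size at most $(M^2T+M\nu2^n)\ell^{O(1)}$. If $\nu=0$, each rule base has $O(M)$ rules. The constants depend only on the machine.*

**Proof.** Put $b'=2b+6$, $h=2^{-b'}$, and

$$\mathcal I(x)=\psi^{-1}\big([g(x)-2\varepsilon,\,g(x)+2\varepsilon]\cap[0,1]\big).$$

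*Step 1: extending the machine.* Suppose we are given multiples of $h$ in $[0,1]$ that are within $h$ of the numbers $\psi(x_i)$. By Eq. (6), their preimages are within $\sqrt{3h}<2^{-b}/4$ of the $x_i$. Bisection therefore finds $q\in U_b$ with $\|q-x\|\le2^{-b}$. The given machine returns a value within $2\varepsilon$ of $g(x)$. A second bisection turns it into a $b'$-digit binary fraction within $h$ of $\mathcal I(x)$. Including loading and unloading the stacks, this takes $T'=Tb^{O(1)}$ steps, and we may assume $T'\ge Mb'$.

Choose $m=O(\ell)$ so that $2^m$ exceeds a large constant times $T'+n^2$. By Lemmas 3 and 4, if the input bits are held correctly, all stack errors during the run are at most $2^{O(T'+n^2)}\eta\le1/16$. The simulation is then correct. We also have $\eta\le h/(50Mb')$.

Put $m'=m+b'+\lceil\log_2(3M)\rceil$. If $y,z\in(0,4]$ and $|y-z|\ge h/(12M)$, then $|\log(y/z)|\ge h/(48M)$, so $[y>z]_{m'}$ holds the correct bit.

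*Step 2: reading the input.* Start from Lemma 2. For $t=0,\dots,3M-1$, put

$$y_{i,t}=1+\psi(x_i)+th/(3M).$$

Call $t$ *good* at $x$ if every $y_{i,t}$ is at distance at least $h/(6M)$ from $h\mathbb Z$. Each attribute spoils at most one $t$, so at least $2M$ values are good.

For each $i$, compute successively

$$\sigma_j=\Big[y_{i,t}>2^{-j}+\sum_{-1\le l<j}2^{-l}\sigma_l\Big]_{m'},\qquad j=-1,\dots,b'.$$

For good $t$, these registers hold the binary digits of $y_{i,t}$. Indeed, if the earlier ones do, the threshold is within $4\eta\le h/(12M)$ of the intended multiple of $h$. The digits describe a number in $[1,2]$ within $h$ of $1+\psi(x_i)$.

Push each digit as it is produced, keeping only the running sum. Run the extended machine, and add its output bits, weighted by powers of two, to the constant 1. This gives a register $Y_t$. For good $t$, the value $Y_t-1$ is within $2h$ of $\mathcal I(x)$. Treat the values of $t$ one after another, retaining the input registers and the $Y_t$.

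*Step 3: taking a majority.* For $j\ge1$ define

$$c_j=2^{-j}+\sum_{1\le l<j}2^{-l}\tau_l,\qquad \tau_j=\Big[\sum_t[Y_t>1+c_j]_{m'}>\frac{3M}2\Big]_m .$$

Then $c_1=1/2$ and $c_{j+1}=c_j+(2\tau_j-1)2^{-j-1}$. Let $d_j$ be the distance from $c_j$ to the closed $3h$-neighbourhood of $\mathcal I(x)$.

If $d_j>0$, all good inner comparisons hold the same bit. Their sum with the remaining comparisons is at least $7M/4$ or at most $5M/4$, so $\tau_j$ holds that bit too. The step then goes towards $\mathcal I(x)$. In every case,

$$d_{j+1}\le\max\{d_j-(1-2\eta)2^{-j-1},\ 2^{-j-1}\}.$$

By induction $d_j\le2^{-j}+j\eta$. Thus $c=c_{b'+1}$ is within $4h$ of $\mathcal I(x)$ for every $x\in U$.

Reversing a comparison gives $1-\tau_l$, so we can also form

$$1-c=2^{-b'-1}+\sum_{l=1}^{b'}2^{-l}(1-\tau_l).$$

By Eq. (6), $\|\psi(c)-g\|\le2\varepsilon+8h<3\varepsilon$. Lemma 2 now gives the required system.

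There are $MT\ell^{O(1)}$ instructions in all. Of these, $O(M\nu n)$ act on $O(M+2^n)$ registers, and the rest act on $O(M+n)$ registers. Lemma 1 gives the stated bounds. ∎

For the converse we combine the tropical form of a subtraction-free circuit [4] with a change of parameters similar to one used by Maass [10].

**Lemma 6 (From rules to linear inequalities).** *Let $f$ have size at most $K$ and at most $L\le K$ layers. Let $b\ge2$ and $\Lambda=b+L\log K$. One can attach to $f$ a binary word $\pi$ of length $O(K\Lambda)$ and a vector $\omega\in\mathbb R^P$, $P=O(K^2)$, with the following properties.*

*A fixed algorithm, given $\pi$ and $q\in U_b$, returns in time $(K\Lambda)^{O(1)}$ a number within $2^{-b}/4$ of $f(\hat q)$, for some $\hat q\in U$ with $\|\hat q-q\|\le2^{-b}$. It accesses $\omega$ only by querying signs of $a\cdot\omega$, for integer vectors $a$ with $\|a\|_1\le2^{O(\Lambda)}$.*

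*The queries form $O(L\log K)$ rounds of $O(K^2)$ simultaneous queries, followed by a final stage. The queries of the final stage belong to a set of $2^{O(\Lambda)}$ vectors determined by $\pi$, $q$ and the answers in the rounds.*

**Proof.** Let $\gamma$ be the largest power of two not exceeding $2^{-b}/(8K)$. In this proof put $\eta=2^{-\lceil C_1\Lambda\rceil}$, for a large absolute constant $C_1$. The word $\pi$ records $K,L,b$, the tree, the lengths of its vectors, and the referential values to within $\eta\gamma$.

*Step 1: test points.* Consider the $K+1$ candidates $q_i+4j\gamma$, $0\le j\le K$, with a minus sign if $q_i=1$. One of them is at distance at least $2\gamma$ from all the rounded referential values of $x_i$. Let $\hat q_i$ be the first such candidate.

The interval $(A_{i,j},A_{i,j+1})$ containing $\hat q_i$ is then known. Rescale the leaf vector so that its nonzero entries are $A_{i,j+1}-\hat q_i$ and $\hat q_i-A_{i,j}$. They lie in $[\gamma,1]$, and $\pi$ determines their logarithms to within $\eta$.

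There are finitely many test points. By continuity, we may make all belief degrees and utilities positive, and replace the zero leaf entries by $e^{-\Omega}$ for one large $\Omega$, while changing each $f(\hat q)$ by at most $2^{-b}/8$.

*Step 2: a circuit without subtraction.* Pass the unnormalised vectors $\chi$ of Eq. (4) up the tree. The expression $\prod_k(1+y_k)-1$ is computed by a balanced tree of the associative operation $y+y'+yy'$. Hence the output $\sum_nu_n\chi_n/\sum_n\chi_n$ is computed by a circuit of size $O(K^2)$ and depth $D=O(L\log K)$. Its gates are sums, products and quotients of two positive numbers, and powers by attribute weights. Each gate belongs to a node of the hierarchy, and powers occur exactly in passing from a child to its parent.

Assign a *magnitude* $\tau$ to each gate. A rule weight, belief degree or utility has its logarithm as magnitude. A leaf entry has magnitude $-\Omega$ if it was zero, and 0 otherwise. Sums, products, quotients and powers act on magnitudes by maximum, addition, subtraction and multiplication by $\delta$, respectively.

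Write the value of a gate as $e^{\tau+\rho}$. The *correction* $\rho$ follows the same rules at products, quotients and powers. At a sum with gap $\Gamma=\tau_1-\tau_2\ge0$, it is

$$\rho=\log\big(e^{\rho_1}+e^{\rho_2-\Gamma}\big). \tag{9}$$

By induction, $|\rho|\le Z:=2^D\log(1/\gamma)$ at every gate, whatever the parameters.

*Step 3: linearisation.* For a node $v$, let $\Delta_v>0$ be the product of the attribute weights on its path to the root. Let $\omega$ consist of:

- all the numbers $\Delta_v$;
- the numbers $\Delta_v\Omega$ for the leaves $v$;
- the numbers $\Delta_v\log\vartheta$ for the rule weights, belief degrees and utilities $\vartheta$ of each $v$.

If $v'$ is a child of $v$ with attribute weight $\delta$, then $\Delta_v\delta\tau=\Delta_{v'}\tau$. So, once the outcomes of the maxima up to a gate of $v$ are known, $\Delta_v\tau$ is a known integer linear form in $\omega$, of coefficient norm at most $2^D$. We find all these outcomes in $D$ rounds, one for each level of the circuit.

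*Step 4: the final stage.* Locate each gap, each attribute weight and the output magnitude among the numbers $j\eta$, $|j|\le\eta^{-2}$, by binary search. For a gap at node $v$, the query is the sign of $\eta^{-1}\Delta_v\Gamma-j\Delta_v$. For an attribute weight it is the sign of $\eta^{-1}\Delta_{v'}-j\Delta_v$. The output magnitude is treated like a gap. These queries come from a set of $O(K^2\eta^{-2})$ integer forms of norm $2^{O(\Lambda)}$.

Now compute the corrections numerically, with rounding error $\eta$ at each gate. If $\Gamma\ge1/\eta$, replace Eq. (9) by $\rho_1$, with error at most $e^{2Z-1/\eta}\le\eta$. All other gaps, and all attribute weights, are known to within $\eta$. An error $\kappa$ at the inputs of a gate thus becomes at most $2\kappa+(Z+2)\eta$. The final error is at most $2^{D+1}(Z+2)\eta$.

The output is at most 1, so its magnitude is at most $Z<1/\eta$. If the magnitude is at most $-1/\eta$, return 0. Otherwise the logarithm of the output is known to within $2^{D+2}(Z+2)\eta$. For large $C_1$, both cases give the perturbed output to within $2^{-b}/8$. The numerical operations need $O(\Lambda)$ digits and take polynomial time. ∎

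**Proof of Theorem 1.** (i) Pippenger [11] proved that a fixed multitape Turing machine evaluates any fan-in-two circuit of size $S$, from its description, in $S(\log S)^{O(1)}$ steps (see also [18, Section 4.1]). Use the description as advice, evaluate each output bit, and apply Lemma 5 with $\nu=0$. The additional properties are those of the construction.

(ii) Apply Lemma 6 to a system of size $K=R(g,\varepsilon)$. For every integer vector $a$ within the stated norm bound, impose $a\cdot y\ge1$, $a\cdot y=0$ or $a\cdot y\le-1$, according to the sign of $a\cdot\omega$. A large multiple of $\omega$ satisfies this finite system. The unit vectors are among the $a$, so the solution polyhedron contains no line and has a vertex. By Cramer's rule, a positive multiple of that vertex is an integer vector with entries at most $P!\,2^{O(P\Lambda)}$ in absolute value. It answers all queries as $\omega$ does.

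With this vector and $\pi$ as advice, the algorithm runs in polynomial time. It therefore has a circuit of size $(bK)^{O(1)}$. Its answer is within $2\varepsilon+2^{-b}/4$ of $g(q)$. Clipping to $[0,1]$ and rounding to the grid add at most $2^{-b}/2$. ∎

**Corollary 1 (When the curse of dimensionality is removed).** *Let $g_M:[0,1]^M\to[0,1]$ have Lipschitz constants at most $2^{M^{O(1)}}$. Then $R(g_M,\varepsilon)$ is bounded by a polynomial in $M$ and $1/\varepsilon$ if and only if $S_b(g_M,\varepsilon)$ is so bounded for some admissible choice $b=b(M,\varepsilon)$. The same holds with $\log(1/\varepsilon)$ in place of $1/\varepsilon$.*

**Proof.** For one direction use (i) and $b\le S$. For the other use (ii) at accuracy $\varepsilon/3$, with $b=M^{O(1)}+O(\log(1/\varepsilon))$. ∎

**Corollary 2 (Neural networks).** *Suppose a ReLU network approximates $g$ within $\varepsilon$. Let it have depth $D$, at most $S\ge M$ units and connections, and weights and biases bounded in absolute value by $A\ge2$. Then*

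$$R(g,4\varepsilon)\le M^2S\,\big(D\log(AS)+\log(1/\varepsilon)\big)^{O(1)}.$$

**Proof.** Clip the network's output to $[0,1]$. Its Lipschitz constant, its internal values and its amplification of rounding errors are at most $(AS)^{O(D)}$. So some $b=O(D\log(AS)+\log(1/\varepsilon))$ is admissible for it, and fixed-point evaluation needs $Sb^{O(1)}$ gates. Apply (i) to the clipped network. ∎

### 4.2. The trade-off between rules and layers

Write $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal H^s_M$ consist of the functions $g:U\to[0,1]$ whose partial derivatives of order at most $r$ are bounded by 1, and whose derivatives of order $r$ are $\alpha$-Hölder with constant 1. Put

$$\lambda=\log(1/\varepsilon),\qquad \Phi(\varepsilon,L)=\max\Big\{\big(\varepsilon^{-M/s}/L\big)^{1/2},\ \varepsilon^{-M/(3s)}\Big\}.$$

**Theorem 2 (Rules and layers).** *Fix $M\ge1$ and $s>0$. There are $C,\varepsilon_0>0$ such that, for the systems of Section 2 and all $\varepsilon<\varepsilon_0$,*

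$$\frac{\Phi(\varepsilon,L)}{C\lambda}\ \le\ \sup_{g\in\mathcal H^s_M}R_L(g,\varepsilon)\ \le\ \lambda^C\,\Phi(\varepsilon,L).$$

*The lower bound holds for every $L\ge1$, and the upper bound for every $L\ge\lambda^C$. In particular, $\sup_gR(g,\varepsilon)$ equals $\varepsilon^{-M/(3s)}$ up to powers of $\lambda$.*

Storing many bits in one parameter, and counting sign patterns layer by layer, are ideas from [1]. For their use in approximation, see [9,21].

**Proof.** *Upper bound.* Some $b=O(\lambda)$ is admissible for $(g,\varepsilon/3)$. Divide $U$ into $H\asymp\varepsilon^{-M/s}$ equal dyadic cubes. On each, $g$ is within $\varepsilon/6$ of a Taylor polynomial whose rounded coefficients occupy $O(\lambda)$ bits.

For an integer $1\le D\le H^{1/3}$, concatenate these records in groups of $D$. This gives a table with $4^n=O(H/D)$ entries. A machine locates the cube containing $q$, makes one look-up, scans to the required record, and evaluates, clips and rounds the polynomial. This takes $D\lambda^{O(1)}$ steps.

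By Lemma 5, for some constant $C_0$, error $\varepsilon$ is achieved with at most $D\lambda^{C_0}$ layers and size at most $(D+\sqrt{H/D})\lambda^{C_0}$. Choose $D=\lfloor\min\{L\lambda^{-C_0},H^{1/3}\}\rfloor$.

*Lower bound.* Fix a smooth $\varphi:\mathbb R^M\to[0,1]$ supported in $(0,1)^M$ and equal to 1 on $[1/4,3/4]^M$. For a suitable power of two $J\asymp\varepsilon^{-1/s}$, all the functions

$$g_\sigma(x)=4\varepsilon\sum_{j\in\{0,\dots,J-1\}^M}\sigma_j\,\varphi(Jx-j),\qquad\sigma_j\in\{0,1\},$$

belong to $\mathcal H^s_M$. Put $H=J^M$, and choose $b=O(\lambda)$ with $2^{-b}\le\min\{\varepsilon,1/(4J)\}$.

Suppose each $g_\sigma$ is approximated within $\varepsilon$ with size at most $K$ and at most $L$ layers. We may assume $K\le H$. Put $L'=\min\{L,K\}$, and run the algorithm of Lemma 6 at the $H$ cube centres. Its answer is at most $5\varepsilon/4$ where $\sigma_j=0$, and at least $11\varepsilon/4$ where $\sigma_j=1$. So at least $2^H$ lists of answers occur.

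We now count these lists. Any $t$ linear forms on $\mathbb R^P$ have at most

$$\sum_{i\le P}2^i\binom ti\le(2t+1)^P$$

sign patterns. There are $2^{O(K\Lambda)}$ words $\pi$. Given $\pi$ and the earlier answers at all centres, a round has at most $(O(HK^2))^P$ outcomes. The final stage has at most $(H2^{O(\Lambda)})^P$. Taking logarithms gives

$$H=O\big(K^2L'\log K\log(HK)+K^2b\big)=O(K^2L'\lambda^2).$$

The inequalities $L'\le L$ and $L'\le K$ give the two terms of the lower bound. ∎

**Remark 1.** If every rule base has at least two antecedents, then $L<M$. Such hierarchies need size at least of order $\varepsilon^{-M/(2s)}/\lambda$ in the worst case. Rule bases with a single antecedent are therefore necessary for the exponent $M/(3s)$.

Compositional functions, in the sense of [12], need far fewer rules.

**Corollary 3 (Compositional functions).** *Fix $s\ge1$ and a finite directed acyclic graph. Suppose $g$ is computed along this graph, each non-input vertex applying a function in $\mathcal H^s_{d'}$ for some $d'\le d$. Then $R(g,\varepsilon)\le\varepsilon^{-d/(3s)}\lambda^{O(1)}$ for small $\varepsilon$, with constants depending on $s$ and the graph.*

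**Proof.** The component functions are Lipschitz with a common constant. It suffices to evaluate each to accuracy $c\varepsilon$, for a constant $c>0$. Use one look-up per vertex as in Theorem 2, with $D=\lceil\varepsilon^{-d/(3s)}\rceil$ records per word, and apply Lemma 5. ∎

## 5. A comparison with weighted averaging

An *averaging hierarchy* is defined as in Section 2, except that all attribute weights equal 1 and Eq. (3) is replaced by $\beta_n=\sum_kw_k\beta_{n,k}$. Its utilities may be arbitrary real numbers.

For odd $n\ge3$ and $M=2n$, define

$$g(x,y)=\sin^2\Big(\frac\pi2\sum_{i,t\in\mathbb Z_n}y_t\,x_i\,x_{i+t}\Big),\qquad x,y\in[0,1]^n. \tag{10}$$

**Theorem 3 (Separation).** *The function (10) is approximated within $\varepsilon$ by an ER hierarchy with equal attribute weights and size $M^4(\log(M/\varepsilon))^{O(1)}$. Every averaging hierarchy with $\|f-g\|<1/2$ has at least $2^{M/90}$ rules.*

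The proof uses the shifting argument for variable partitions from communication complexity [8, Chapter 7]. It also uses Forster's theorem [5]: a real matrix with the same strict signs as a Hadamard matrix of order $N$ has rank at least $\sqrt N$.

**Proof.** The function has Lipschitz constant $O(M^2)$, so some $b=O(\log(M/\varepsilon))$ is admissible. Direct evaluation takes $M^2b^{O(1)}$ gates. Theorem 1(i) gives the first claim.

Now consider an averaging hierarchy with $K$ rules. Replace $w_k$ by $\hat w_k$ at every node. This multiplies each emitted vector by a positive number, and makes each node multilinear in its children.

Take a lowest node with more than $2n/3$ of the attributes $x_i$ below it. It is not a leaf. Some set of its children has between $n/3$ and $2n/3$ of these attributes below it: take one child with at least $n/3$, or else add children until $n/3$ is reached. Let $X$ be the corresponding set of indices.

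The tensor product of the chosen children's vectors has at most $K$ entries. The sign of $f-1/2$ is the sign of a linear function of this tensor, with coefficients depending only on the other attributes. Hence any matrix of these signs, with rows indexed by attributes below the chosen children and columns by the others, is the sign pattern of a matrix of rank at most $K$.

We have

$$\sum_{t\in\mathbb Z_n}|\{i\in X:i+t\notin X\}|=|X|(n-|X|)\ge2n^2/9.$$

So for some $t\ne0$, at least $2n/9$ of the edges $\{i,i+t\}$ cross between $X$ and its complement. The edges $\{i,i+t\}$, $i\in\mathbb Z_n$, form disjoint cycles. Repeatedly select a crossing edge and discard the two edges on either side of it. This gives $k\ge2n/45$ disjoint crossing edges, with no other edge joining their endpoints.

Set $y_t=1$, and set all other $y$-attributes and all unselected $x$-attributes to zero. On Boolean values $\xi,\xi'\in\{0,1\}^k$ of the endpoints, $g$ equals $\sum_j\xi_j\xi_j'$ modulo 2. The signs of $f-1/2$ therefore form a Hadamard matrix of order $2^k$. Forster's theorem gives $K\ge2^{k/2}\ge2^{M/90}$. ∎

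## 6. Conclusion and discussion

For the systems defined in Section 2, the three questions of the introduction have the following answers.

(1) Under the Lipschitz condition of Corollary 1, a hierarchy removes the curse of dimensionality exactly for the functions that polynomial-size circuits can evaluate. The function need not have a hierarchical structure of its own.

(2) On Hölder classes the curse remains. Up to logarithmic factors, polylogarithmic depth reduces the size to the square root of $\varepsilon^{-M/s}$, and unrestricted depth reduces it to the cube root. No choice of real parameters does better.

(3) The nonlinearity of ER is responsible for an exponential saving over weighted averaging with equal attribute weights.

These results concern representation, and several matters remain open.

(1) The constructions use long chains of rule bases and rule weights of very different magnitudes. We do not claim that they are interpretable or that training finds them. It would be useful to know which bounds survive when the ratios of rule weights are bounded.

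(2) Theorem 1(ii) and the lower bound of Theorem 2 are not proved for incomplete belief distributions, unbounded utilities, or hierarchies that pass numerical outputs between layers. Theorem 3 does not cover averaging with unequal attribute weights.

(3) The powers of the logarithm in Theorem 2, and the exact order at constant depth, are not determined.
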